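\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}
\newcommand{\p}{\mathsf{P}}
\newcommand{\e}{\mathsf{E}}
\newcommand{\ent}{\widehat{H}_{n,k}}
\newcommand{\ind}{{\mathbb{I}}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Consistency\\[1mm] for the Nearest Neighbor Estimate\\[2mm] of Conditional Shannon Entropy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.6cm
{\small
\noindent{\bf Abstract}
A mixed pair $(X,Y)$ is studied in which $X$ has a density in $\mathbb{R}^d$ and $Y$ has finitely many values. Bulinski and Kozhevin constructed a $k$-nearest neighbor estimate of the conditional entropy $H(Y|X)$. They proved its asymptotic unbiasedness and $L^2$-consistency for $k\propto n^{\alpha}$ under positivity, regularity and moment conditions on the densities. A short self-contained proof of both theorems is given here. It combines the Chebyshev inequality for balls of nonrandom radii with a double counting of nearest neighbors. The three conditions on the densities are not needed, and $k=k_n$ may be any sequence such that $k_n\to\infty$ and $k_n/n\to 0$.
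}

\section{Introduction}

Entropy and mutual information are standard measures of uncertainty and dependence, and in applications they have to be recovered from data. Much of the work in this area uses nearest neighbors and goes back to Kozachenko and Leonenko \cite{KL}. On estimates of the differential entropy see, e.g., \cite{BSY}, \cite{BD}, \cite{DG22}, and on estimates of the mutual information see, e.g., \cite{Gao}, \cite{KSG}. For a discrete response and continuous factors, Bulinski and Kozhevin \cite{BK} proposed to estimate the conditional entropy directly. Related work on mutual information and feature selection in this model can be found in \cite{BK21} and \cite{Kozhevin}.

The aim of this paper is to prove the two theorems of \cite{BK}, on asymptotic unbiasedness and $L^2$-consistency, in a simple way. The estimate is an average of $n$ dependent summands, each determined by a count of neighbors. The original proof, which is the only one known to us, finds the exact conditional law of such a count given the nearest neighbor distance, and also the joint conditional law of two counts. It then uses several truncations and exponential bounds for binomial tails to control the mean of one summand and the covariance of two. We need none of these steps. We show that a single summand is close in $L^2$ to a function of its own observation. By the triangle inequality the estimate is then close to an average of i.i.d.\ variables, whatever the dependence between the summands. This argument also removes all the conditions imposed in \cite{BK} on the densities.

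The tools are classical. Comparison of a nearest neighbor ball with balls of nonrandom radii is familiar from density estimation, see, e.g., \cite{MY}, and differentiation of integrals was applied to nearest neighbor regression by Devroye \cite{Devroye}. Our Lemma \ref{lem_1} is a routine statement of that kind. The main step is Lemma \ref{lem_2}, an exponential tail bound for one summand which holds for every density. Its proof uses the cones of Stone \cite{Stone}. More exactly, inequality \eqref{reverse} below comes from the reverse-ball estimate of Devroye and Gy\"orfi \cite{DG85} (see also \cite{GPWW}), applied separately to the observations with each value of the response. A related modification of Stone's lemma, of Hardy--Littlewood type, is due to Collins, Kumari and Pestov \cite{CKP}. Passing from a limit of neighbor counts to a limit of means by uniform integrability is also a known scheme. Gorle and Weissman \cite{GW} recently used it for the estimate of \cite{KSG} in a Gaussian channel, together with a separate variance bound. No result of these works is assumed below.

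Let us fix the setting. A random vector $X$ takes values in $\mathbb{R}^d$, and a random variable $Y$ takes values in a finite set $M$. We write $\mu$ for the Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball with center $x$ and radius $r$, and $\sharp$ for cardinality. Our only assumption on $(X,Y)$ is that, for some measurable $f:\mathbb{R}^d\times M\to[0,\infty)$,
\begin{equation}\label{M}
\p(X\in B,\,Y=y)=\int_B f(x,y)\,dx,\qquad B\in\mathcal{B}(\mathbb{R}^d),\;\;y\in M.
\end{equation}
Then $X$ has the density $f_X(x):=\sum_{y\in M}f(x,y)$. Put $f(y|x):=f(x,y)/f_X(x)$, with $0/0:=0$. One has $0<f(Y|X)\leq 1$ a.s., and the conditional entropy is
$$
H(Y|X):=-\e\log f(Y|X).
$$

Section 2 describes the estimate and states the theorems. Section 3 contains two lemmas, from which the theorems are deduced in Sections 4 and 5. The lemmas are proved in the Appendix.

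\section{Main results}

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb{N}$, be independent copies of $(X,Y)$. Take $n>1$ and $k=k_n\in\{1,\ldots,n-1\}$. For $i\leq n$, denote by $\rho_{n,k,i}$ the $k$-th smallest of the distances $\|X_j-X_i\|$, where $j\leq n$, $j\neq i$, and set
$$
B_i:=B(X_i,\rho_{n,k,i}),\qquad
\xi_{n,k,i}:=\sharp\{j\leq n:\ j\neq i,\ X_j\in B_i,\ Y_j=Y_i\}.
$$
The estimate of Bulinski and Kozhevin is
\begin{equation}\label{H}
\ent:=\frac1n\sum_{i=1}^n\widehat{H}_{n,k,i},\qquad
\widehat{H}_{n,k,i}:=\log\frac{k}{\xi_{n,k,i}+1}.
\end{equation}
Points and spheres have zero Lebesgue measure. Hence, with probability one, $X_1,\ldots,X_n$ are distinct and each ball $B_i$ contains exactly $k$ of them besides its center. In particular, $\xi_{n,k,i}\leq k$ and $\widehat{H}_{n,k,i}\geq-\log 2$ a.s.

\begin{thm}\label{th_1}
Suppose that $(X,Y)$ satisfies \eqref{M} and that
\begin{equation}\label{k_cond}
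k_n\to\infty,\qquad k_n/n\to 0,\qquad n\to\infty.
\end{equation}
Then $\e\ent\to H(Y|X)$ as $n\to\infty$.
\end{thm}

\begin{thm}\label{th_2}
Under the same conditions,
$$
\e\big(\ent-H(Y|X)\big)^2\to 0,\qquad n\to\infty.
$$
\end{thm}

\noindent{\bf Remark 1}.
Theorems 1 and 2 of \cite{BK} have the same conclusions. They assume \eqref{M} and $k_n\propto n^{\alpha}$ with $\alpha\in(0,1)$, which implies \eqref{k_cond}. They also require each $f(\cdot,y)$ to be positive $\mu$-a.e.\ and $C_0$-constricted. The latter means that, for some $C_0,R_0>0$ and $\mu$-almost all $x$, the average of $f(\cdot,y)$ over $B(x,r)$ is within $C_0r$ of $f(x,y)$ whenever $0<r<R_0$. Finally, they require $\log f_X(X)$ to have a finite absolute moment of order $1+\varepsilon$ and $2+\varepsilon$, respectively. Thus both are special cases of the theorems above. The Gaussian and logistic models treated in \cite{BK} are covered as well, since they satisfy \eqref{M}.

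\vskip0.2cm
Let $H(Y)$ be the Shannon entropy of $Y$, and let $\widehat{H}_n(Y)$ be that of the empirical distribution of $Y_1,\ldots,Y_n$.

\begin{cor}\label{MI}
If \eqref{M} and \eqref{k_cond} hold, then $\widehat{H}_n(Y)-\ent$ converges in $L^2$ to the mutual information $I(X,Y)=H(Y)-H(Y|X)$.
\end{cor}

\section{Auxiliary results}

We compare the summands in \eqref{H} with the i.i.d.\ nonnegative random variables
$$
h_i:=-\log f(Y_i|X_i),
$$
whose mean is $H(Y|X)$. Put $D_{n,i}:=\widehat{H}_{n,k,i}-h_i$. By symmetry, the pairs $(\widehat{H}_{n,k,i},h_i)$, $i=1,\ldots,n$, are identically distributed, and so are the differences $D_{n,i}$.

\begin{Lem}\label{lem_1}
If \eqref{M} and \eqref{k_cond} hold, then $D_{n,1}\to 0$ in probability as $n\to\infty$.
\end{Lem}

This alone does not give convergence of moments, because a summand can be as large as $\log k$. The second lemma shows that large summands are rare. Let $\gamma_d$ be the least number of sets of diameter at most $1$ that cover the unit sphere of $\mathbb{R}^d$. It is finite by compactness. Set $C:=\gamma_d\,\sharp M$.

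\begin{Lem}\label{lem_2}
If \eqref{M} holds, then for all $n>1$, $k\in\{1,\ldots,n-1\}$ and $t\geq 0$,
$$
\p(\widehat{H}_{n,k,1}\geq t)\leq Ce^{-t}.
$$
\end{Lem}

\noindent{\bf Remark 2}.
Apart from elementary probability, we use only the Lebesgue differentiation theorem (see, e.g., \cite{Folland}, Theorem 3.18): if $g$ is integrable on $\mathbb{R}^d$ then, for $\mu$-almost all $x$,
\begin{equation}\label{Leb}
\frac{1}{\mu(B(x,r))}\int_{B(x,r)}g(v)\,dv\to g(x),\qquad r\to 0+.
\end{equation}
It is applied to $g=f(\cdot,y)$. Under the conditions of \cite{BK} even this theorem can be omitted, since a $C_0$-constricted function satisfies \eqref{Leb} by definition.

\section{Proof of Theorem \ref{th_1}}

The variable $h_1$ obeys the same tail bound as $\widehat{H}_{n,k,1}$. Indeed, for $t\geq 0$,
$$
\p(h_1\geq t)=\sum_{y\in M}\int_{\{x:\,f(y|x)\leq e^{-t}\}}f(y|x)f_X(x)\,dx\leq \sharp M\,e^{-t}\leq Ce^{-t}.
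$$
Both variables are a.s.\ at least $-\log 2$. In view of Lemma \ref{lem_2}, the fourth moment of each is therefore at most $1+\int_0^\infty 4t^3Ce^{-t}\,dt=1+24C$. Hence $\e D_{n,1}^4\leq K:=16(1+24C)$ for all $n$. For any $\varepsilon>0$, the Cauchy--Schwarz inequality gives
$$
\e D_{n,1}^2\leq\varepsilon^2+\e\big(D_{n,1}^2\ind\{|D_{n,1}|>\varepsilon\}\big)
\leq\varepsilon^2+\sqrt{K\,\p(|D_{n,1}|>\varepsilon)}.
$$
The last term tends to zero by Lemma \ref{lem_1}. Since $\varepsilon$ is arbitrary,
\begin{equation}\label{one}
\e D_{n,1}^2\to 0,\qquad n\to\infty.
\end{equation}
Consequently, $\e\ent-H(Y|X)=\e D_{n,1}\to 0$. $\square$

\section{Proof of Theorem \ref{th_2}}

Write $\|W\|_2:=(\e W^2)^{1/2}$ for a random variable $W$. One has
$$
\ent-H(Y|X)=\frac1n\sum_{i=1}^nD_{n,i}+\frac1n\sum_{i=1}^n(h_i-\e h_i).
$$
The terms of the first sum are identically distributed, and we apply the triangle inequality to them. The terms of the second sum are i.i.d.\ and centered, and have finite variance by Section 4. Thus, by \eqref{one},
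$$
\|\ent-H(Y|X)\|_2\leq\|D_{n,1}\|_2+\sqrt{\frac{\mathsf{var}\,h_1}{n}}\to 0,\qquad n\to\infty.\quad\square
$$

{\it Proof of Corollary \ref{MI}}.
The strong law of large numbers and the continuity of entropy on the simplex of distributions on $M$ give $\widehat{H}_n(Y)\to H(Y)$ a.s. Since $0\leq\widehat{H}_n(Y)\leq\log\sharp M$, the convergence also holds in $L^2$. It remains to apply Theorem \ref{th_2}. $\square$

\section*{Appendix}

{\it Proof of Lemma \ref{lem_1}}.
Fix $(x,y)$ such that $f(x,y)>0$ and \eqref{Leb} holds at $x$ for all the functions $f(\cdot,y')$, $y'\in M$. With probability one $Z_1$ is such a pair. Put $q:=f(y|x)\in(0,1]$. Let $\rho_n$ and $\xi_n$ denote $\rho_{n,k,1}$ and $\xi_{n,k,1}$ computed for the sample $(x,y),Z_2,\ldots,Z_n$.

For $c>0$, define a nonrandom radius $r_n(c)$ by the equation
$$
(n-1)\,f_X(x)\,\mu\big(B(x,r_n(c))\big)=ck.
$$
Since $k/n\to 0$, one has $r_n(c)\to 0$. Let $N_n(c)$ be the number of $j\in\{2,\ldots,n\}$ with $X_j\in B(x,r_n(c))$, and let $L_n(c)$ be the number of those among them with $Y_j=y$. Both variables are binomial, and \eqref{Leb} gives $\e N_n(c)/k\to c$ and $\e L_n(c)/k\to cq$. The variance of a binomial variable does not exceed its mean, so the variances of $N_n(c)/k$ and $L_n(c)/k$ are $O(1/k)$. As $k\to\infty$, the Chebyshev inequality yields
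\begin{equation}\label{lln}
N_n(c)/k\to c,\qquad L_n(c)/k\to cq\qquad\mbox{in probability}.
\end{equation}

Take $\delta\in(0,1)$. By \eqref{lln}, the event $\{N_n(1-\delta)<k\leq N_n(1+\delta)\}$ has probability tending to one. On this event $r_n(1-\delta)<\rho_n\leq r_n(1+\delta)$, and therefore
$$
L_n(1-\delta)\leq\xi_n\leq L_n(1+\delta).
$$
Using \eqref{lln} again, we get $\p(|\xi_n/k-q|>2\delta)\to 0$. Thus $(\xi_n+1)/k\to q>0$ in probability. By continuity of the logarithm, for each $\varepsilon>0$,
$$
\pi_n(x,y):=\p\left(\left|\log\frac{k}{\xi_n+1}+\log f(y|x)\right|>\varepsilon\right)\to 0,\qquad n\to\infty.
$$
Since $Z_1$ is independent of $(Z_2,\ldots,Z_n)$, one has $\p(|D_{n,1}|>\varepsilon)=\e\,\pi_n(Z_1)$. This tends to zero by dominated convergence. $\square$

\vskip0.3cm
{\it Proof of Lemma \ref{lem_2}}.
Fix a realization of the sample in which $X_1,\ldots,X_n$ are distinct. Put $m:=ke^{-t}$ and
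$$
S:=\{i\leq n:\ \widehat{H}_{n,k,i}\geq t\}=\{i\leq n:\ \xi_{n,k,i}+1\leq m\}.
$$
Thus, for $i\in S$, the ball $B_i$ contains at most $m$ observations with response $Y_i$, its center included. We claim that, for each $j\leq n$,
\begin{equation}\label{reverse}
\sharp\{i\in S:\ i\neq j,\ X_j\in B_i\}\leq Cm.
\end{equation}

Partition the unit sphere into $\gamma_d$ pieces of diameter at most $1$. For $i\neq j$, write $X_i-X_j=a_iu_i$ with $a_i>0$ and $\|u_i\|=1$. Sort the indices $i$ counted in \eqref{reverse} into at most $C$ groups, according to the value $Y_i$ and the piece containing $u_i$. In a nonempty group choose $i$ with the largest $a_i$. For every $l$ in this group,
$$
\|X_i-X_l\|=\|(a_i-a_l)u_i+a_l(u_i-u_l)\|\leq(a_i-a_l)+a_l=a_i\leq\rho_{n,k,i},
$$
where the last inequality holds because $X_j\in B_i$. So all the observations of the group lie in $B_i$ and have response $Y_i$. As $i\in S$, the group has at most $m$ members. This proves \eqref{reverse}.

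Now count the pairs $(i,j)$ such that $i\in S$, $j\neq i$ and $X_j\in B_i$. Each $i\in S$ occurs in at least $k$ of them, by the definition of $B_i$. Each $j$ occurs in at most $Cm$ of them, by \eqref{reverse}. Hence $k\,\sharp S\leq Cmn$, that is, $\sharp S\leq Cne^{-t}$. This holds with probability one, and by symmetry
$$
\p(\widehat{H}_{n,k,1}\geq t)=\frac{\e\,\sharp S}{n}\leq Ce^{-t}.\quad\square
$$

\end{document}
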